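# The duality gap and the optimal value along segments in linear optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine which functions occur as the duality gap, and as the primal and dual optimal values, of a linear semi-infinite program whose data move along a segment. The number of variables is finite but not prescribed. We assume that primal and dual consistency survive small changes of the right-hand side and of the cost in the directions touched by the perturbation, a condition that allows positive gaps. If only the right-hand side or only the cost moves, the gaps are the nonnegative primitives of functions of bounded variation. If both move, the variation must be replaced by a sum of trapezoid-rule errors, and the gap can be nowhere twice differentiable. If the constraint matrix moves, the gaps are exactly the nonnegative primitives of functions having finite $s$-variation for some finite $s$. Without the sign restriction, the last two classes are also exactly the optimal value functions under primal and dual Slater-type conditions and bounded perturbations. If the consistency assumption is dropped, a moving matrix produces every function with values in $[0,+\infty]$. For linear programs with bounded primal and dual solutions, we bound the number of oscillations of the marginal value independently of the number of constraints.

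**Keywords** Linear semi-infinite programming · Parametric linear programming · Duality gap function · Optimal value function · Wiener variation

**Mathematics Subject Classifications (2020)** 90C34, 90C31, 90C05, 90C46, 26A45

## 1 Introduction

Sensitivity analysis asks how the optimal values of a linear optimization problem and of its dual react to changes in the data. Its theorems usually assert some regularity of these values, such as convexity, Lipschitz continuity or directional differentiability. In this paper we look for regularity properties that are necessary and sufficient for a function to be an optimal value or a duality gap.

Given an index set $T$ and a triplet $\theta=(a,b,c)\in(\mathbb R^n)^T\times\mathbb R^T\times\mathbb R^n$, the *primal problem* and its *Haar dual* are

$$P:\ \inf_{x\in\mathbb R^n}\{c'x:\ a_t'x\ge b_t\ \ \forall t\in T\},\qquad D:\ \sup_{\lambda\in\mathbb R_+^{(T)}}\Big\{\sum_t\lambda_tb_t:\ \sum_t\lambda_ta_t=c\Big\},$$

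where $\mathbb R^{(T)}_+$ consists of the nonnegative functions with finite support. This is linear semi-infinite programming (LSIP), or linear programming (LP) if $T$ is finite. We write $v^P(\theta)\ge v^D(\theta)$ for the two optimal values, and $\Theta_{cc}$ for the set of triplets that make both problems consistent. The *duality gap* $g$ equals $v^P-v^D$ on $\Theta_{cc}$ and $+\infty$ elsewhere.

Goberna, Ridolfi and Vera de Serio [10] study $g$ in seven scenarios, one for each nonempty set of perturbable components of $(a,b,c)$. They give conditions for $g$ to vanish near a given triplet (*0-stability*). They also observe that $g$ is a difference of convex functions (DC) of $b$, and of $c$, separately, and they single out the perturbations of $a$ as the hardest to analyze. Three questions arise. Is the DC property all that can be said? Does it persist when $b$ and $c$ move together? What replaces it when $a$ moves?

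We answer these questions for data moving along a segment $\theta(u)=\theta^0+u\theta^1$, $u\in[0,1]$. Our main result, Theorem 2, concerns *firm* segments (Definition 1). These include the segments of bounded direction along which two Slater-type conditions hold. If $a$ is fixed, they also include every segment that can be slightly prolonged at both ends inside $\Theta_{cc}$. The theorem says that $p$ and $q$ are the primal and dual values of some firm segment if and only if $q\le p$ and both functions belong to an explicit class depending on the scenario.

When $a$ moves, the class consists of the primitives of functions of finite $s$-variation, in the sense of Wiener [18], for some finite $s$. Thus every function with a Hölder continuous derivative is the optimal value of a segment of 0-stable problems, while some $C^1$ functions are not values of any firm segment. The critical exponent $s$ for $n$ variables lies between a constant times $n^{1/3}$ and $2n+1$; we do not determine its exact growth. When $b$ and $c$ move together, the class is smaller, but it contains functions that are not DC on any interval.

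Many necessary conditions were known. Convexity in $b$, concavity in $c$ and the correspondence between convex programs and saddle functions are classical [16]. They essentially settle the case $p=q$ when only $b$ or only $c$ moves. Under Slater-type conditions, Lipschitz continuity of the value is studied in [8], and directional differentiability in [19] and [6]. Simultaneous changes of $b$ and $c$ are analyzed by means of partitions in [11], while [9] and [7] treat computational questions for LP problems with a parametric matrix. Duality gap functions in infinite dimensions are discussed in [17] and [20], and the structure of positive gaps in semidefinite programming in [15]. Converse theorems exist in other settings, for value functions of integer programs [5] and for solution maps of parametric convex programs [4]. We know of no earlier characterization in LSIP when $a$ moves, and of no intrinsic one when $b$ and $c$ move together.

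Section 2 introduces the segments and the classes of functions. Section 3 studies a two-point inequality on which the characterizations rest. Section 4 proves them, first for firm segments and then for arbitrary segments with a moving matrix. Section 5 deals with LP.

## 2 Segments of problems and classes of functions

A *segment* is a map
$$\theta(u)=(a(u),b(u),c(u))=(a^0,b^0,c^0)+u\,(a^1,b^1,c^1),\qquad u\in[0,1].$$
It *belongs to scenario* $k$ if the components of $(a^1,b^1,c^1)$ not listed under $k$ in Table 1 vanish. The numbering is that of [10].

| Scenario | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Data allowed to move | $a,b,c$ | $a,b$ | $a,c$ | $b,c$ | $a$ | $b$ | $c$ |

Table 1

A segment is *continuous* if $T$ is a compact Hausdorff space and $a^0,a^1,b^0,b^1$ are continuous on $T$. Its *rank* is the dimension $r\le n$ of
$$V:=\operatorname{span}\big(\{a^1_t:t\in T\}\cup\{c^1\}\big).$$

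**Definition 1** A segment is *firm* if, for each $u\in[0,1]$,
$$\Big(a(u),\ \big(b_t(u)+(a^1_t)'\xi+\beta b^1_t\big)_{t\in T},\ c(u)+\gamma\Big)\in\Theta_{cc}$$
for all sufficiently small $\xi\in\mathbb R^n$, $\beta\in\mathbb R$ and $\gamma\in V$. It is *regular* if $a^1$ and $b^1$ are bounded and, for each $u\in[0,1]$:

(C1) there are $x$ and $\varepsilon>0$ with $a_t(u)'x\ge b_t(u)+\varepsilon$ for all $t\in T$;

(C2) $c(u)\in\operatorname{int}\operatorname{cone}\{a_t(u):t\in T\}$.

*Remark 1* By [10, Theorems 1 and 2], conditions (C1) and (C2) imply that $g=0$ at all triplets uniformly close to $\theta(u)$. Hence regular segments are firm and consist of 0-stable problems.

If $a^1=0$, primal consistency depends only on $b$ and dual consistency only on $c$. So, in scenarios 4, 6 and 7, a segment is firm as soon as $\theta(u)\in\Theta_{cc}$ for all $u$ in a neighborhood of $[0,1]$.

*Example 1* Minimize $x_0$ subject to $x_0\ge-1-u$ and $\rho^2x_1+\rho x_0\ge0$ for $\rho\in[0,1]$. The latter constraints force $x_0\ge0$, but no dual feasible point can use those with $\rho>0$. This segment is firm, and its gap is $1+u$. We shall use this standard way of creating a gap again in Section 4.

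We now turn to functions $\varphi:[0,1]\to\mathbb R$. The slope of a chord is denoted by
$$\varphi[w,u]:=\frac{\varphi(u)-\varphi(w)}{u-w}.$$
Let $N_\varphi(\varepsilon)$ be the least number of intervals in a subdivision of $[0,1]$ such that the slopes of any two chords over the same interval of the subdivision differ by at most $\varepsilon$.

Let $\mathcal R$ be the space of primitives of regulated functions, that is, of uniform limits of step functions. For $\varphi\in\mathcal R$, we denote by $\dot\varphi(u)$ the right derivative if $u<1$, and the left derivative if $u=1$. The function $\dot\varphi$ is bounded, right continuous, and continuous at $1$ and outside a countable set. The error of the trapezoid rule for its mean value on $[w,u]$ is
$$e_\varphi(w,u):=\varphi[w,u]-\tfrac12\big(\dot\varphi(w)+\dot\varphi(u)\big).$$
For a closed interval $J\subset[0,1]$ and $s\ge1$, we put
$$\operatorname{Var}_s(\dot\varphi;J):=\sup\sum_i|\dot\varphi(u_i)-\dot\varphi(u_{i-1})|^s,\qquad \tau(\varphi;J):=\sup\sum_i|e_\varphi(u_{i-1},u_i)|,$$
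where the suprema run over all finite subdivisions $(u_i)$ of $J$. Both quantities are superadditive in $J$. We omit $J$ when $J=[0,1]$.

**Lemma 1** *(i) If $\varphi\in\mathcal R$ and $J=[w,u]$, then on $J$ the function $\dot\varphi$ differs by at most $4\tau(\varphi;J)$ from its affine interpolant at $w$ and $u$.*

*(ii) If $d\ge1$ and $N_\varphi(\varepsilon)=O(\varepsilon^{-d})$ as $\varepsilon\downarrow0$, then $\varphi\in\mathcal R$ and $\operatorname{Var}_s(\dot\varphi)<\infty$ for all $s>d$.*

*(iii) If $\varphi\in\mathcal R$, then $\tau(\varphi)\le\operatorname{Var}_1(\dot\varphi)$. If moreover $\tau(\varphi)<\infty$, then $\operatorname{Var}_s(\dot\varphi)<\infty$ for all $s>1$.*

*Proof* (i) Let $v=(1-\mu)w+\mu u$ with $0<\mu<1$. Since $\varphi[w,u]=\mu\varphi[w,v]+(1-\mu)\varphi[v,u]$,
$$\dot\varphi(v)-(1-\mu)\dot\varphi(w)-\mu\dot\varphi(u)=2\big(e_\varphi(w,u)-\mu e_\varphi(w,v)-(1-\mu)e_\varphi(v,u)\big).$$
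The right-hand side has absolute value at most $4\tau(\varphi;J)$.

(ii) For $\varphi\in\mathcal R$, let $\nu(\varepsilon)$ be the largest number of nonoverlapping intervals $[w,u]$ with $|\dot\varphi(u)-\dot\varphi(w)|>\varepsilon$. It is finite, and it vanishes for large $\varepsilon$. Grouping increments by their dyadic size gives
$$\nu(\varepsilon)=O(\varepsilon^{-d})\ \Longrightarrow\ \operatorname{Var}_s(\dot\varphi)<\infty\quad\text{for all }s>d.\tag{1}$$

Now take a subdivision realizing $N_\varphi(\varepsilon)$. The difference between $\varphi$ and its polygonal interpolant is $\varepsilon$-Lipschitz. The right derivatives of these interpolants therefore converge uniformly as $\varepsilon\downarrow0$, so $\varphi\in\mathcal R$. If $|\dot\varphi(u)-\dot\varphi(w)|>\varepsilon$, then $(w,u]$ contains a point of the subdivision. Hence $\nu(\varepsilon)\le N_\varphi(\varepsilon)$, and (1) applies.

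(iii) The first claim holds because $|e_\varphi(w,u)|$ is at most the oscillation of $\dot\varphi$ on $[w,u]$.

For the second, take $\nu(\varepsilon)$ intervals as above. Group them into blocks of $m$ consecutive intervals, leaving fewer than $m$ over. At most $16\tau(\varphi)/\varepsilon$ blocks have a convex hull $J$ with $\tau(\varphi;J)>\varepsilon/16$. For any other block, (i) shows that the affine interpolant of $\dot\varphi$ on $J$ changes by more than $\varepsilon/2$ on each of the $m$ intervals. It thus changes by more than $m\varepsilon/2$ on $J$. Consequently,
$$\nu(\varepsilon)\le m\big(\nu(m\varepsilon/2)+16\tau(\varphi)/\varepsilon+1\big).$$
Given $d>1$, choose $m>2$ with $2m\le(m/2)^d$. Then $Q(\varepsilon):=\varepsilon^d\nu(\varepsilon)$ satisfies $Q(\varepsilon)\le\frac12Q(m\varepsilon/2)+C$ for a constant $C$, and vanishes for large $\varepsilon$. So $Q\le2C$, and (1) applies. □

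*Example 2* The following functions separate the conditions just introduced.

(i) Let $\dot\varphi(u)=\sum_{j\ge0}2^{-j}\cos(2^j\pi u)$. By Hardy's theorem [12], $\dot\varphi$ has no finite derivative at any point. On the other hand,
$$|\dot\varphi(v+h)+\dot\varphi(v-h)-2\dot\varphi(v)|\le\sum_j2^{-j}\min\{4,4^j\pi^2h^2\}=O(h).$$
Both terms of $e_\varphi(v-h,v+h)$ therefore equal $\dot\varphi(v)+O(h)$, uniformly in $v$. Hence $\tau(\varphi)<\infty$.

(ii) For $s\ge1$, let $\varphi_s$ be a primitive of the function equal to $j^{-1/s}$ on $[\frac1{2j+1},\frac1{2j})$, $j\ge1$, and to $0$ elsewhere. Then $\operatorname{Var}_{\tilde s}(\dot\varphi_s)$ lies between $\sum_jj^{-\tilde s/s}$ and twice this sum. It is finite if and only if $\tilde s>s$.

(iii) If $\dot\varphi(u)=\sin(1/u)/\log(2/u)$ and $\dot\varphi(0)=0$, then $\varphi\in C^1$ and $\operatorname{Var}_s(\dot\varphi)=\infty$ for every $s$.

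## 3 A two-point inequality for the optimal values

This section is about the inequality
$$\varphi(u)-\varphi(w)\ge(u-w)R(u,w)\qquad\text{for all }u,w\in[0,1],\tag{2}$$
where $R$ is a bounded function. Equivalently,
$$R(u,w)\le\varphi[w,u]\le R(w,u)\qquad\text{whenever }w<u.\tag{3}$$
In particular, $\varphi$ is Lipschitz. For zero gaps, such inequalities are the usual first step toward marginal value formulas [19], [6]. For $R(u,w)=\alpha(u)+\beta(w)$, inequality (2) is an instance of the interpolation conditions for convex-concave functions [14]. Our arguments exploit the fact that $R$ has finite rank.

### 3.1 Derivation of the inequality

When the gap is positive, neither problem supplies multipliers for the other. We treat them separately by means of the next lemma.

**Lemma 2** *Let $Z$ be a convex subset of a real vector space and $H$ a Euclidean space. Let $f^0,f^1:Z\to\mathbb R$ and $h^0,h^1:Z\to H$ be affine. Put $f_u=f^0+uf^1$, $h_u=h^0+uh^1$, $K=(f^1,h^1)$ and*
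$$\varphi(u)=\inf\{f_u(z):z\in Z,\ h_u(z)=0\}.$$
*Assume that, for every $u\in[0,1]$:*

*(a) $0\in\operatorname{int}h_u(Z)$;*

*(b) $f_u+\zeta'K$ is bounded below on $\{z\in Z:h_u(z)=0\}$ for all sufficiently small $\zeta\in\mathbb R\times H$.*

*Then $\varphi$ is finite, and there are bounded maps $y:[0,1]\to H$ and $X:[0,1]\to\operatorname{cl}K(Z)$ such that (2) holds with $R(u,w)=(1,y(w))'X(u)$.*

*Proof* Finiteness follows from (a) and (b). Suppose that an affine function $f$ has finite infimum $\mu$ on $\{h_w=0\}$. The convex function $\eta\mapsto\inf\{f(z):z\in Z,\ h_w(z)=\eta\}$ is finite at $0$, which is interior to its domain by (a). So it has a subgradient at $0$, and
$$f+y'h_w\ge\mu\ \text{ on }Z\quad\text{for some }y\in H.\tag{4}$$
Let $y(w)$ be such a vector for $f=f_w$. If $h_u(z)=0$, then
$$h_w(z)=(w-u)h^1(z),\qquad f_w(z)=f_u(z)+(w-u)f^1(z),\tag{5}$$
and hence
$$f_u(z)\ge\varphi(w)+(u-w)(1,y(w))'K(z).$$
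By (b), $K$ is bounded along a minimizing sequence for $\varphi(u)$. Taking a cluster point of its values as $X(u)$, we obtain (2).

By compactness of $[0,1]$, it remains to bound $X$ and $y$ near a fixed $w$. We use orthonormal coordinates in $H$. Applying (4) to the finitely many functions $f_w\pm\delta K_i$, with $\delta>0$ small, we find $C$ such that
$$\delta\|K(z)\|_\infty\le f_w(z)+C+C\|h_w(z)\|_\infty\qquad\text{for all }z\in Z.$$
Together with (5), this gives, for $u$ close to $w$,
$$\tfrac\delta2\|X(u)\|_\infty\le\varphi(u)+C.$$
By (a), if $\delta$ is small, there are finitely many $z_j\in Z$ whose images under $h_w$ are $0$ and the vectors $\pm\delta e_i$. For $u$ close to $w$ and a suitable constant $\tilde C$,
$$\varphi(u)\le\min_j\big(f_u(z_j)+y(u)'h_u(z_j)\big)\le\tilde C-\tfrac\delta2\|y(u)\|_\infty .$$
The last two estimates together bound $X(u)$ and $y(u)$. □

**Proposition 1** *For a firm segment of rank $r$, let $\varphi$ be either $v^P\circ\theta$ or $-v^D\circ\theta$. Then (2) holds with $R(u,w)=Y(w)'X(u)$, where the pairs $(X(u),Y(u))$ lie in a bounded subset of an affine space of dimension at most $2r+1$. If $a^1=0$, then $R(u,w)=\alpha(u)+\beta(w)$ with bounded $\alpha$ and $\beta$.*

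*Proof* We apply Lemma 2 and take $Y=(1,y)$.

*Primal value.* Let $\pi$ be the orthogonal projection onto $V_0:=\operatorname{span}\{a^1_t:t\in T\}$. Put $H=V_0\times\mathbb R$ and
$$Z=\{(x,\xi,\beta)\in\mathbb R^n\times H:\ (a^0_t)'x\ge b^0_t+(a^1_t)'\xi+\beta b^1_t\ \ \forall t\},$$
$$f_u=c(u)'x,\qquad h_u=(\xi+u\pi x,\ \beta-u).$$
The points of $Z$ with $h_u=(\tilde\xi,\tilde\beta)$ correspond to the solutions of
$$a_t(u)'x\ge b_t(u)+(a^1_t)'\tilde\xi+\tilde\beta b^1_t\qquad\forall t.$$
So $\varphi=v^P\circ\theta$, and the primal half of firmness gives (a).

Here $K=((c^1)'x,\pi x,-1)$. Adding a small $\zeta'K$ to $f_u$ adds a constant and changes the cost by a small element of $V$. The dual half of firmness and weak duality give (b). Finally, $\dim H\le r+1$ and $\dim K(Z)\le r$.

*Dual value.* Put $H=V$ and
$$Z=\Big\{\lambda\in\mathbb R^{(T)}_+:\sum_t\lambda_ta^0_t-c^0\in V\Big\},$$
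$$f_u=-\sum_t\lambda_tb_t(u),\qquad h_u=\sum_t\lambda_ta_t(u)-c(u).$$
Every $\lambda\in\mathbb R^{(T)}_+$ with $\sum_t\lambda_ta_t(u)-c(u)\in V$ belongs to $Z$. So $\varphi=-v^D\circ\theta$, and the dual half of firmness gives (a).

Adding a small $\zeta'K$ now adds a constant and changes $b(u)$ as in Definition 1. The primal half of firmness and weak duality give (b). Here $\dim H=r$ and $\dim K(Z)\le r+1$.

If $a^1=0$, then $h^1$ is constant in both cases, which gives the last assertion. □

### 3.2 Counting oscillations

The maps $X$ and $Y$ need not be continuous, and they may return many times to the same small region. The next lemma shows that only the first and last visits matter.

**Lemma 3** *Let $\varphi$ satisfy (2) with $R$ bounded. Suppose that $[0,1]$ is partitioned into $N$ arbitrary nonempty sets such that*
$$|R(u,v)-R(\tilde u,v)|\le\eta,\qquad|R(v,u)-R(v,\tilde u)|\le\eta\qquad\text{for all }v$$
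*whenever $u$ and $\tilde u$ belong to the same set. Then $N_\varphi(4\eta)\le2N$.*

*Proof* Let $u<v<\tilde u$, with $u$ and $\tilde u$ in the same set. By (3),
$$\varphi[u,v]\ge R(v,u)\ge R(v,\tilde u)-\eta\ge\varphi[v,\tilde u]-\eta,$$
$$\varphi[u,v]\le R(u,v)\le R(\tilde u,v)+\eta\le\varphi[v,\tilde u]+\eta.$$
Since $\varphi[u,\tilde u]$ lies between $\varphi[u,v]$ and $\varphi[v,\tilde u]$,
$$|\varphi[u,v]-\varphi[u,\tilde u]|\le\eta,\qquad|\varphi[v,\tilde u]-\varphi[u,\tilde u]|\le\eta.\tag{6}$$

Subdivide $[0,1]$ at the infima and suprema of the $N$ sets. This gives at most $2N$ intervals. Let $J$ be the interior of one of them, and let $u,v_1,v_2\in J$ with $u<v_1,v_2$. The supremum of the set containing $u$ is at least $\sup J$, so this set contains some $\tilde u>v_1,v_2$. By (6),
$$|\varphi[u,v_1]-\varphi[u,v_2]|\le2\eta.$$
The symmetric argument applies to two chords with a common right endpoint.

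Consider now any two chords, over $[u_1,v_1]$ and $[u_2,v_2]$ in $J$, labeled so that $v_1\le v_2$. Comparing both with the chord over $[u_1,v_2]$ shows that their slopes differ by at most $4\eta$. By continuity of $\varphi$, this extends to $\operatorname{cl}J$. □

### 3.3 A kernel of finite rank that detects order

For the converse we need a bounded function of finite rank that has the sign of $\tilde\sigma-\sigma$ but is much larger than $|\tilde\sigma-\sigma|$ near the diagonal. We start from a low-rank approximation of the comparison matrix; such approximations are studied in [1]. We then reuse the same coordinates at all scales, in the spirit of Assouad's embedding [3], and cancel the interference between scales with two extra coordinates. Related multiscale phenomena occur for vertical curves in the Heisenberg group [2].

We use the Johnson–Lindenstrauss lemma [13] in the following form. For any $N\ge2$ vectors in a Euclidean space and $0<\delta<1/2$, some linear map into a space of dimension $O(\delta^{-2}\log N)$ preserves their squared norms up to factors in $[1-\delta,1+\delta]$.

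**Lemma 4** *For every $s\ge1$ there are $d=O(s^3)$ and bounded maps $\Phi,\Psi:[0,1)\to\mathbb R^d$ such that*
$$\operatorname{sgn}(\tilde\sigma-\sigma)\,\Phi(\sigma)'\Psi(\tilde\sigma)\ge|\tilde\sigma-\sigma|^{1/s}\qquad\text{for all }\sigma\ne\tilde\sigma.$$

*Proof* Let $m=\lceil10s\rceil$ and $B=2^m$. Identify $i\in\{0,\dots,B-1\}$ with its binary word $i_1\dots i_m$, most significant digit first. With orthonormal vectors indexed by the binary words of lengths $1,\dots,m$, put
$$y_i=\sum_{l=1}^m(1-2i_l)\,e_{i_1\dots i_{l-1}(1-i_l)},\qquad x_j=\sum_{l=1}^me_{j_1\dots j_l}.$$
Then $y_i'x_j=\operatorname{sgn}(j-i)$ and $\|y_i\|_2^2=\|x_j\|_2^2=m$.

Apply the Johnson–Lindenstrauss lemma to the vectors $y_i\pm x_j$, with $\delta=1/(4m)$. By polarization, we obtain vectors $\bar y_i,\bar x_j$ in dimension $O(m^3)$ whose products $\Gamma(i,j):=\bar y_i'\bar x_j$ satisfy
$$|\Gamma(i,j)-\operatorname{sgn}(j-i)|\le\tfrac14 .$$

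Write $\sigma=\sum_{j\ge0}\sigma_jB^{-j-1}$ in base $B$, excluding expansions that end in repeated digits $B-1$. With $\kappa=1/32$, define
$$S(\sigma,\tilde\sigma)=\sum_{j,l\ge0}\kappa^{j+l}\Gamma(\sigma_j,\tilde\sigma_l)-\sum_{j\le l}\kappa^{j+l}\Gamma(\tilde\sigma_j,\tilde\sigma_l)-\sum_{j>l}\kappa^{j+l}\Gamma(\sigma_j,\sigma_l).$$
The first sum is the inner product of $\sum_j\kappa^j\bar y_{\sigma_j}$ and $\sum_l\kappa^l\bar x_{\tilde\sigma_l}$. Each of the other two sums depends on only one variable. Hence $4S(\sigma,\tilde\sigma)=\Phi(\sigma)'\Psi(\tilde\sigma)$ for bounded maps into a space of dimension $O(m^3)$.

Let $h$ be the first index with $\sigma_h\ne\tilde\sigma_h$. In $S$, the pair $(j,l)$ contributes $\kappa^{j+l}$ times
$$\Gamma(\sigma_j,\tilde\sigma_l)-\Gamma(\tilde\sigma_j,\tilde\sigma_l)\quad\text{if }j\le l,\qquad\Gamma(\sigma_j,\tilde\sigma_l)-\Gamma(\sigma_j,\sigma_l)\quad\text{if }j>l.$$
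This difference vanishes when $\min\{j,l\}<h$. For $j=l=h$, it has the sign of $\tilde\sigma-\sigma$ and absolute value at least $1/2$. It always has absolute value at most $5/2$. Therefore
$$\operatorname{sgn}(\tilde\sigma-\sigma)S(\sigma,\tilde\sigma)\ge\kappa^{2h}\Big(\frac12-\frac52\big((1-\kappa)^{-2}-1\big)\Big)\ge\frac14\,2^{-10h}.$$
Since $|\tilde\sigma-\sigma|^{1/s}\le B^{-h/s}\le2^{-10h}$, the lemma follows. □

## 4 Characterization of the duality gap

### 4.1 The duality gap along firm segments

The first theorem holds in every scenario, whether or not the gap vanishes.

**Theorem 1 (Oscillation of the marginal values)** *Let $\varphi$ be the primal or the dual optimal value along a firm segment of rank $r$. Then $N_\varphi(\varepsilon)=O(\varepsilon^{-(2r+1)})$. In particular, $\varphi\in\mathcal R$ and $\operatorname{Var}_s(\dot\varphi)<\infty$ for all $s>2r+1$.*

*Proof* The conclusions do not depend on the sign of $\varphi$, so we may use Proposition 1. The range of $(X,Y)$ can be split into $O(\delta^{-(2r+1)})$ sets of diameter at most $\delta$. Since $X$ and $Y$ are bounded, their preimages satisfy the hypothesis of Lemma 3 with $\eta$ a constant multiple of $\delta$. Lemma 1 (ii) gives the last assertion. □

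We define the classes $\mathcal V_k$ and $\mathcal G_k$ as the subsets of $\mathcal R$ given by Table 2.

| Scenario $k$ | Condition for $\varphi\in\mathcal V_k$ | Condition for $G\in\mathcal G_k$ |
|---|---|---|
| 6 | $\varphi$ convex | $G\ge0$ and $\operatorname{Var}_1(\dot G)<\infty$ |
| 7 | $\varphi$ concave | $G\ge0$ and $\operatorname{Var}_1(\dot G)<\infty$ |
| 4 | $\tau(\varphi)<\infty$ | $G\ge0$ and $\tau(G)<\infty$ |
| 1, 2, 3, 5 | $\operatorname{Var}_s(\dot\varphi)<\infty$ for some $s<\infty$ | $G\ge0$ and $\operatorname{Var}_s(\dot G)<\infty$ for some $s<\infty$ |

Table 2

**Theorem 2 (The pairs of optimal values)** *Let $k\in\{1,\dots,7\}$ and $p,q:[0,1]\to\mathbb R$. The following statements are equivalent:*

*(i) Some firm segment in scenario $k$ has $v^P\circ\theta=p$ and $v^D\circ\theta=q$.*

*(ii) Some continuous firm segment in scenario $k$ has these values.*

*(iii) $p,q\in\mathcal V_k$ and $q\le p$.*

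*When these statements hold and $p=q$, the segment can be chosen continuous and regular. Three variables suffice in scenarios 4, 6 and 7. In the other scenarios, $O(s^3)$ variables suffice if $\dot p$ and $\dot q$ have finite $s$-variation.*

*Proof* [(ii) ⇒ (i)] is trivial.

[(i) ⇒ (iii)] Weak duality gives $q\le p$. Theorem 1 gives $p,q\in\mathcal R$ and settles scenarios 1, 2, 3 and 5. Both optimal values are convex in $b$ and concave in $c$, which settles scenarios 6 and 7.

In scenario 4, let $\varphi$ be $p$ or $-q$. By Proposition 1, (3) holds with $R(u,w)=\alpha(u)+\beta(w)$. With $F=\alpha+\beta$ and $\psi=(\beta-\alpha)/2$, it reads
$$\big|\varphi[w,u]-\tfrac12(F(w)+F(u))\big|\le\psi(u)-\psi(w)\qquad(w<u).\tag{7}$$
Thus $\psi$ is bounded and nondecreasing.

Let $w\in(0,1)$ be a continuity point of $\psi$ and $\dot\varphi$. By (7), the sum of any two of $F(w-h)$, $F(w)$, $F(w+h)$ tends to $2\dot\varphi(w)$ as $h\downarrow0$. Hence $F(w)=\dot\varphi(w)$. So $|e_\varphi(w,u)|\le\psi(u)-\psi(w)$ whenever $w<u$ lie outside a countable set. Approximating the points of an arbitrary subdivision from the right, and the point $1$ from the left, gives $\tau(\varphi)\le\psi(1)-\psi(0)$.

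[(iii) ⇒ (ii)] Segments in scenario 5 also belong to scenarios 1, 2 and 3, so we only consider $k\in\{4,5,6,7\}$.

*Step 1: two systems of constraints.* We use variables $z=(x_0,x)$ and an objective $c(u)'z$ in which $x_0$ has coefficient $1$. For $\chi\in\{p,q\}$ we construct constraints $\ell_{\chi,w}(u,z)\ge0$, indexed by $w\in[0,1]$, and bounded maps $u\mapsto z^\chi(u)$, with the following properties.

(A) The function $\ell_{\chi,w}$ is affine in $u$ and in $z$ separately. Its coefficients are bounded in $w$, and $x_0$ has coefficient $1$. Only the data allowed by scenario $k$ depend on $u$.

(B) $\ell_{\chi,u}(u,z)=c(u)'z-\chi(u)$, and $c(u)'z^\chi(u)=\chi(u)$.

(C) At parameter $u$, the point $z^q(u)$ satisfies the $q$-constraints, and $z^p(u)$ satisfies both systems.

In each case we specify only the component $x$ of $z^\chi(u)$, since (B) then determines $x_0$. Properties (A) and (B) will be evident, and we check (C).

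Scenario 6: There is no variable $x$. The objective is $x_0$ and the constraints are
$$x_0\ge\chi(w)+(u-w)\dot\chi(w).$$
Property (C) follows from convexity and $q\le p$.

Scenario 7: Let $x\in\mathbb R$. The objective is $x_0+ux$ and the constraints are
$$x_0+wx\ge\chi(w).$$
Take $x=\dot\chi(u)$ in $z^\chi(u)$. The left-hand side becomes $\chi(u)+(w-u)\dot\chi(u)$, so (C) follows from concavity and $q\le p$.

Scenario 5: Choose $s$ such that $\dot p$ and $\dot q$ both have finite $s$-variation. The function
$$\psi(u)=u+\operatorname{Var}_s(\dot p;[0,u])+\operatorname{Var}_s(\dot q;[0,u])$$
is strictly increasing, and $|\dot\chi(v)-\dot\chi(w)|\le|\psi(u)-\psi(w)|^{1/s}$ for $v$ between $w$ and $u$. Put $L=1+\psi(1)$. With the maps of Lemma 4, define
$$X(u)=\big(1,\ \Psi(\psi(u)/L)\big),\qquad Y_\chi(w)=\big(\dot\chi(w),\ -L^{1/s}\Phi(\psi(w)/L)\big).$$
Then
$$\chi(u)-\chi(w)\ge(u-w)\dot\chi(w)-|u-w|\,|\psi(u)-\psi(w)|^{1/s}\ge(u-w)Y_\chi(w)'X(u).$$
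We take the objective $x_0$, the constraints
$$x_0-(u-w)Y_\chi(w)'x\ge\chi(w),\tag{8}$$
and $x=X(u)$ in both $z^p(u)$ and $z^q(u)$. Property (C) follows from the preceding inequality and $q\le p$.

Scenario 4: Put $G=p-q\ge0$, so that $\tau(G)<\infty$. For $w<u$, let
$$\omega(w,u)=\min\{\dot G(w)^-,\dot G(u)^+\},$$
where the superscripts denote negative and positive parts.

We claim that the sums of $\omega$ over subdivisions are bounded. Let $[w_1,u_1],\dots,[w_m,u_m]$ be, in increasing order, the intervals of a subdivision on which $\omega>0$. Then $\dot G(w_i)<0<\dot G(u_i)$. For $i<m$, the affine interpolant of $\dot G$ on $[w_i,w_{i+1}]$ is negative, so Lemma 1 (i) yields
$$\omega(w_i,u_i)\le\dot G(u_i)\le4\tau(G;[w_i,w_{i+1}]).$$
The sum is therefore at most $4\tau(G)+\sup|\dot G|$, as claimed.

Let $\psi(u)$ be the supremum of the sums of $|e_p|+|e_q|+\omega$ over the subdivisions of $[0,u]$, with $\psi(0)=0$. This function is bounded, and
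$$\psi(u)-\psi(w)\ge|e_p(w,u)|+|e_q(w,u)|+\omega(w,u)\qquad(w<u).\tag{9}$$
With $x\in\mathbb R$, take the objective $x_0+ux$ and the constraints
$$x_0+wx\ge\chi(w)+(u-w)\big(\tfrac12\dot\chi(w)+\psi(w)\big).$$
Take $x=\frac12\dot\chi(u)-\psi(u)$ in $z^\chi(u)$.

For $\varphi,\chi\in\{p,q\}$, the point $z^\varphi(u)$ satisfies the $\chi$-constraint of index $w$ if and only if
$$E:=\varphi(u)-\chi(w)-\tfrac12(u-w)\big(\dot\varphi(u)+\dot\chi(w)\big)\ge-|u-w|\,|\psi(u)-\psi(w)|.\tag{10}$$
For the pairs required in (C), this is clear when $u=w$. So let $u\ne w$. If $\varphi=\chi$, then $E=(u-w)e_\chi(w,u)$, and (9) gives (10). If $(\varphi,\chi)=(p,q)$, we have two expressions for $E$:
$$E=(u-w)e_p(w,u)+G(w)+\tfrac12(u-w)\dot G(w),$$
$$E=(u-w)e_q(w,u)+G(u)-\tfrac12(u-w)\dot G(u).$$
In at least one of them, the last term is no smaller than $-|u-w|\,\omega(\min\{u,w\},\max\{u,w\})$. Since $G\ge0$, (9) again gives (10). This proves (C).

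*Step 2: a regular segment with value $q$.* Let $T_\chi$ be the closure of $\{\ell_{\chi,w}:w\in[0,1]\}$ in the finite-dimensional space of separately affine functions of $(u,z)$. It is compact, and (A) and (C) extend to its elements. Choose $M$ larger than the supremum of $\|z^p(u)\|_\infty$ and $\|z^q(u)\|_\infty$ over $u$, and consider
$$\inf\{c(u)'z:\ \ell(u,z)\ge0\ \ \forall\ell\in T_q,\quad-M\le x_i\le M\ \ \forall i\ge1\}.\tag{11}$$
This is a continuous segment in scenario $k$. The point $z^q(u)$ is feasible with value $q(u)$. By (B), the unit mass at $\ell_{q,u}$ is dual feasible with the same value. Hence both optimal values equal $q(u)$.

Taking $x=0$ and $x_0$ large proves (C1). The cone in (C2) contains $c(u)$ and the vectors $\pm e_i$, $i\ge1$. It thus contains the half-space $\{x_0\ge0\}$, which has $c(u)$ in its interior. So (11) is regular, which proves the assertion for $p=q$.

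*Step 3: raising the primal value to $p$.* Add to (11) a variable $\zeta$ of cost zero and the constraints
$$\rho^2\zeta+\rho\,\ell(u,z)\ge0,\qquad(\rho,\ell)\in[0,1]\times T_p.\tag{12}$$
The segment is still continuous and in scenario $k$.

Dividing (12) by $\rho$ and letting $\rho\downarrow0$ shows that feasible points satisfy the $p$-constraints. By (B), their value is at least $p(u)$. By (C), the point $(z^p(u),0)$ is feasible. So the primal value is $p(u)$.

The dual equation for $\zeta$ forces the multipliers of (12) to vanish for $\rho>0$, and the constraints with $\rho=0$ read $0\ge0$. So the dual value remains $q(u)$.

It remains to check firmness. A change of the right-hand side as in Definition 1 leaves the bounds on $x$ unchanged. It alters the $q$-constraints by a bounded amount, and (12) by $\rho$ times a bounded amount. Thus $x=0$, $\zeta=0$ and a large $x_0$ remain feasible. Moreover, $V\subset\operatorname{span}\{e_i:i\ge1\}$, the span of the coordinates of $x$. Hence the dual remains consistent for every cost $c(u)+\gamma$ with $\gamma\in V$. □

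**Corollary 1 (Gap functions and value functions)** *In scenario $k$, the duality gaps of firm segments are exactly the elements of $\mathcal G_k$. The optimal value functions of regular segments are exactly the elements of $\mathcal V_k$. Both statements remain true if only continuous segments are considered.*

*Proof* By Theorem 2 and Remark 1, it suffices to see that $\mathcal G_k$ is the set of nonnegative differences of elements of $\mathcal V_k$. For $k\le5$, this holds because $\mathcal V_k$ is a vector space. For $k=6,7$, it follows from the Jordan decomposition of $\dot G$. □

*Remark 2* By Example 2 (i), after adding a constant, some continuous firm segment in scenario 4 has a positive gap that is nowhere twice differentiable. So the separate DC property noted in [10] does not hold jointly in $(b,c)$. The same function is the optimal value of a regular segment with two variables.

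**Corollary 2 (The critical exponent)** *Let $s_n$ be the infimum of the $s\ge1$ such that both optimal values of every firm segment with $n$ variables have derivatives of finite $s$-variation. There is an absolute constant $C$ such that*
$$C^{-1}n^{1/3}\le s_n\le2n+1.$$

*Proof* The upper bound is Theorem 1. The function $\varphi_s$ of Example 2 (ii) has $\operatorname{Var}_s(\dot\varphi_s)=\infty$ and $\operatorname{Var}_{2s}(\dot\varphi_s)<\infty$. By Theorem 2, it is realized with $O(s^3)$ variables. Adding unused variables preserves the values and firmness, which gives the lower bound. □

*Remark 3* The realization extends to several parameters. Let $\chi$ have a Hölder continuous gradient of exponent $1/s$ on $[0,1]^m$. For $L$ large, Lemma 4 gives
$$\chi(u)-\chi(w)\ge\sum_{i=1}^m(u_i-w_i)\big(\partial_i\chi(w)-L\,\Phi(w_i/2)'\Psi(u_i/2)\big).$$
Use one block of variables for each $i$ in (8) and (11). Then $\chi$ is the optimal value of an affine $m$-parameter family in which only $a$ moves and (C1) and (C2) hold throughout. We do not claim an intrinsic characterization for $m\ge2$.

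### 4.2 The duality gap along arbitrary segments

By Remark 1, firmness is close to mere consistency when $a$ is fixed. When $a$ moves, dropping firmness changes the answer completely.

**Theorem 3 (Gap functions without firmness)** *Let $k\in\{1,2,3,5\}$ and $G:[0,1]\to[0,+\infty]$.*

*(i) $G$ is the duality gap of a segment in scenario $k$ with bounded data.*

*(ii) $G$ is the duality gap of a continuous segment in scenario $k$ if and only if $\{G<\mu\}$ is a countable union of closed sets for every real $\mu$.*

*Three variables suffice in both cases.*

*Proof* Consider first a continuous segment. By Carathéodory's theorem, every dual objective value is attained by a feasible point with at most $n+1$ indices in its support. Thus $g(\theta(u))<\mu$ if and only if, for some $j\in\mathbb N$, there are a primal feasible $x\in[-j,j]^n$ and a dual feasible point, given by $n+1$ indices and weights in $[0,j]$, whose objective values differ by at most $\mu-1/j$. For fixed $j$, the set of such $u$ is the projection of a compact set. This proves necessity in (ii).

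For the constructions, choose numbers $\mu_j>0$ and possibly empty sets $A_j\subset[0,1]$, $j\ge1$, such that
$$G(u)=\inf\{\mu_j:u\in A_j\},\qquad\inf\emptyset=+\infty.$$
In (i), use the sets $\{G<\mu\}$ for positive rational $\mu$. In (ii), split each of these into countably many closed sets.

Put $\varepsilon_j=1/(j(1+\mu_j))$ and minimize $x_0$ subject to
$$\varepsilon_j\big(x_0+(u-w)x_1+w(w-u)x_2\big)\ge-\varepsilon_j\mu_j\qquad(j\ge1,\ w\in A_j),$$
$$\rho x_0+\rho^2x_2\ge0\qquad(\rho\in[0,1]).$$
This is a segment in scenario 5 with bounded data. The coefficients of the $j$th group tend uniformly to zero, and the zero constraint occurs for $\rho=0$. If the $A_j$ are closed, the coefficient vectors therefore form a compact set, which we take as $T$.

The last group of constraints forces $x_0\ge0$, and $x=0$ is feasible. So the primal value is $0$.

Let $\lambda_{j,w}/\varepsilon_j$ and $\lambda_\rho$ be dual feasible multipliers. Adding $u$ times the dual equation for $x_1$ to that for $x_2$ gives
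$$\sum\lambda_{j,w}(w-u)^2+\sum\lambda_\rho\rho^2=0.$$
Thus only $w=u$ and $\rho=0$ can carry weight. For such weights, dual feasibility reduces to $\sum_j\lambda_{j,u}=1$. The dual value is therefore $\sup\{-\mu_j:u\in A_j\}=-G(u)$. □

For instance, along some continuous segment the gap equals $0$ at the rational parameters and $1$ at the irrational ones.

## 5 Marginal values in linear programming

For a single firm segment of LP problems, Theorem 1 says little, since the optimal value is piecewise rational. Its proof, however, gives a bound that does not involve the number of constraints.

For $M\ge1$, we call a segment *$M$-bounded* if it satisfies two conditions. First, $\|a_t^1\|_1\le1$ and $|b^1_t|\le1$ for all $t$, and $\|c^1\|_1\le1$. Second, for each $u$ there are primal and dual optimal solutions of equal value with $\|x(u)\|_\infty\le M$ and $\sum_t\lambda_t(u)\le M$.

**Theorem 4 (Uniform bounds in LP)** *(i) The optimal value $\varphi$ of an $M$-bounded segment with $n$ variables satisfies, for every $T$ and every $\varepsilon>0$,*
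$$N_\varphi(\varepsilon)\le2\Big(1+\frac{32M^2}\varepsilon\Big)^{2n+1}.$$

*(ii) For every $s\ge1$ there are $n=O(s^3)$ and $M$ with the following property. For each $\varepsilon\in(0,\frac12]$, some $M$-bounded segment of LP problems with $n$ variables, in scenario 5, has an optimal value $\varphi$ with $N_\varphi(\varepsilon)\ge(2\varepsilon)^{-s}$.*

*Proof* (i) Put $\alpha(w)=\sum_t\lambda_t(w)a^1_t$ and $\beta(w)=\sum_t\lambda_t(w)b^1_t$. Expanding
$$\sum_t\lambda_t(w)\big(a_t(u)'x(u)-b_t(u)\big)\ge0$$
gives (2) with $R(u,w)=\beta(w)+(c^1-\alpha(w))'x(u)$.

Measure $x$ by $\|\cdot\|_\infty$, and $(\alpha,\beta)$ by $\max\{\|\alpha\|_1,|\beta|\}$. Both lie in balls of radius $M$, and changing either by $\delta$ changes $R$ by at most $2M\delta$. By the usual volume argument, a ball of radius $M$ in a $d$-dimensional normed space is covered by at most $(1+4M/\delta)^d$ sets of diameter at most $\delta$. Take $\delta=\varepsilon/(8M)$ and apply Lemma 3 with $\eta=\varepsilon/4$.

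(ii) Realize the function $\varphi_s$ of Example 2 (ii) by (8) and (11), using the exponent $2s$. Let $m=\lfloor(2\varepsilon)^{-s}\rfloor$. Keep the bounds on $x$ and only those constraints (8) with
$$w\in W:=\{1,\tfrac12,\dots,\tfrac1{2m+1}\}.$$
By (B) and (C), the value $\varphi$ of this LP segment agrees with $\varphi_s$ on $W$.

For $j\le m$, the interval $[\frac1{2j+1},\frac1{2j-1}]$ thus carries two chords with slopes $0$ and $j^{-1/s}\ge2\varepsilon$. Any subdivision admissible for $N_\varphi(\varepsilon)$ has a point in the interior of each of these intervals. Hence $N_\varphi(\varepsilon)\ge m+1$.

The primal optimal solutions are bounded independently of $W$ and $u$. In a dual optimal solution, the multipliers of (8) sum to $1$. By complementary slackness, at most one bound on each $x_i$ has a positive multiplier. The multipliers of the bounds therefore sum to at most $\Lambda:=\sup_w\|Y_{\varphi_s}(w)\|_1$. After dividing the constraints (8) by $1+\Lambda$, the segment is $M$-bounded with $M$ depending only on $s$. □
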